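# WORST-CASE VARIANCE OF FORWARD-DIFFERENCE ESTIMATES WITH COMMON RANDOM NUMBERS FOR DISCRETE-TIME MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steady-state derivative is often estimated by running one simulation program twice, with the same seed, at parameters $\theta$ and $\theta+\delta$. Such *common random numbers* (CRN) may fail to reduce the variance. We determine how much they can increase it. For a finite, irreducible, aperiodic chain, with program and cost continuous at a fixed $\theta$, we prove two bounds, each up to an error that vanishes with $\delta$. The long-run variance per step never exceeds its value under independent sampling. Over any finite horizon, the variance per step is at most $1-\min_{s>0}(\sin s)/s=1.2172\ldots$ times that value, and this constant is sharp. Both bounds extend to countable chains under moment and continuity conditions. Both fail for symmetric differences and for continuous state spaces. For finite chains with smooth parameter dependence, we also give a necessary and sufficient condition for the usual increments to yield the rate $N^{-1/3}$.

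**Key words.** discrete-time Markov chain, simulation, derivative estimation, common random numbers, positive definite sequence

**AMS subject classifications.** 60J10, 65C05, 65C40

## 1. Introduction.

When two systems are compared by simulation, it is customary to drive both with one stream of random numbers. This scheme of *common random numbers* (CRN) reduces the variance of the estimated difference if the two outputs are positively correlated. They need not be, and CRN can then be worse than independent sampling (Wright and Ramsay (1979)). In general one can only say, by the Cauchy–Schwarz inequality, that the variance is at most doubled.

We consider the comparison that arises in derivative estimation. Let $J(\theta)$ be the stationary mean of a cost $f(x,\theta)$ for a Markov chain with parameter $\theta$. The forward *finite-difference* (FD) estimator of $J'(\theta)$ is

$$h^{FD}(N,\delta)=\frac1{N\delta}\sum_{n=1}^N\big(f(Y_n,\theta+\delta)-f(X_n,\theta)\big),$$

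where $\{X_n\}$ and $\{Y_n\}$ are runs at $\theta$ and $\theta+\delta$. Over a fixed horizon, the two runs agree with high probability when $\delta$ is small. In steady-state estimation, however, $N\delta$ is large. The runs have many opportunities to separate, and they may not reunite.

The known guarantees rest on additional structure. Heidelberger and Iglehart (1979), Glasserman and Yao (1992), and Sixta and Rosenthal (2026) use monotonicity. L'Ecuyer and Perron (1994) use smoothness of the sample performance. Darshan, Eberle, and Stoltz (2024) obtain bounds for synchronously coupled diffusions under contractivity. For finite chains, Dai (1997) proved that CRN improves the *root mean square error* (RMSE) from $N^{-1/4}$ to $N^{-1/3}$ when the coupled chain at $\delta=0$ has a single aperiodic recurrent class. Another line of work replaces CRN by specially designed couplings (Anderson (2012); Anderson and Ma (2026)). Without such structure, Glynn (1985) showed that the coupled chain is still regenerative, but this does not determine the sign of the correlation.

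Our starting point is Example 3.1(ii) of Dai (1997), in which CRN is ineffective. The asymptotic variance in that example is exactly the one for independent runs, and no larger. Anderson (2012) observed similar behavior numerically for reaction networks. This suggests three questions about an arbitrary simulation program.

(1) As $\delta\to0$, can CRN increase the long-run variance of an FD estimate?

(2) By what factor can it increase the variance if the horizon is chosen unfavorably?

(3) Exactly when does it deliver the rate $N^{-1/3}$?

To our knowledge, (1) and (2) have not been asked. Dai (1997, Remark 3.4) mentions exact conditions for effectiveness but does not derive them. For finite, irreducible, aperiodic chains, with program and cost continuous at $\theta$, we show that the answer to (1) is "no" and the answer to (2) is $1.2172\ldots$. Both follow from one fact: up to a small error, the variance is the time average of a constant minus a positive definite sequence. Under smoothness assumptions, the answer to (3) is that a certain one-step error probability must be $O(\delta^4)$.

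Section 2 fixes the model. Section 3 answers (1) and (2). It also shows that, for the usual inversion method and an open dense set of $\theta$, CRN is asymptotically harmless whenever $N\delta\to\infty$. Section 4 answers (3). Section 5 proves that the constant is sharp, gives counterexamples for symmetric differences and continuous state spaces, and states the extension to countable chains, which is proved in the appendix.

## 2. Preliminaries.

We use the following notation:

- $\mathcal S$ is a set of $d$ states, finite unless otherwise stated;
- $\mathcal D=\{(x,x):x\in\mathcal S\}$;
- $\|\cdot\|$ is the maximum norm for functions and the induced norm for matrices;
- $\operatorname{osc}h=\max h-\min h$.

A *program* is a measurable function $\Phi(x,t,\xi)\in\mathcal S$ that computes the next state from the current state $x$, the parameter $t$, and a random input $\xi$. Fix $\theta$, and define the random maps

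$$\phi=\Phi(\cdot,\theta,\xi),\qquad \psi=\Phi(\cdot,\theta+\delta,\xi).$$

Let $(\phi_n,\psi_n)$ be independent copies of $(\phi,\psi)$. By CRN we mean

$$X_n=\phi_n(X_{n-1}),\qquad Y_n=\psi_n(Y_{n-1}),\qquad X_0=Y_0=x_0 .$$

Write $\tilde X_n=(X_n,Y_n)$. Let $P_\delta$, $\pi_\delta$, $f_\delta$, and $J_\delta$ be the transition matrix, stationary distribution, cost, and stationary mean at $\theta+\delta$. Put

$$\epsilon=\epsilon(\delta)=\operatorname{Prob}\{\phi\ne\psi\}+\|f_\delta-f_0\|.$$

**Assumption A.** $P_0$ is irreducible and aperiodic, and $\epsilon(\delta)\to0$ as $\delta\to0^+$.

This assumption is in force throughout sections 2–4, and all statements there concern sufficiently small $\delta>0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on $\Phi$, $f$, and $\theta$, but not on $\delta$ or on time indices. We study the variance per step,

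$$V_N(\delta)=N\delta^2\,Var[h^{FD}(N,\delta)].$$

Some power of $P_0$ is positive. Hence there is a $\beta<1$ such that $\operatorname{osc}(P_\delta^nh)\le C\beta^n\operatorname{osc}h$. Also $\|\pi_\delta-\pi_0\|\le C\epsilon$ (Schweitzer (1968)). Define

$$g_\delta^{(j)}=\sum_{i=0}^jP_\delta^i(f_\delta-J_\delta),\qquad g=\lim_{j\to\infty}g_0^{(j)} .$$

Then

$$\|g_0^{(j)}-g\|\le C\beta^j,\qquad \|g_\delta^{(j)}-g_0^{(j)}\|\le C\epsilon. \tag{1}$$

For the second inequality, subtract $\pi_\delta$ from each row of $P_\delta$ to obtain a matrix $Q_\delta$. For $i\ge1$ the $i$th term of $g_\delta^{(j)}$ is $Q_\delta^if_\delta$. We have $\|Q_\delta^i\|\le C\beta^i$, and telescoping gives $\|Q_\delta^i-Q_0^i\|\le C\epsilon\, i\beta^{i-1}$.

Next define

$$K(x,y)=Cov[g(\phi(x)),g(\phi(y))],\qquad \Delta(x,y)=Var[g(\phi(y))-g(\phi(x))].$$

The asymptotic variance of a single run is $a=\sum_x\pi_0(x)K(x,x)$. For two independent runs, the variance per step is $2a+O(\epsilon+1/N)$, so $2a$ is our benchmark.

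Let $T$ and $\tilde P$ be the transition matrices of $(x,y)\mapsto(\phi(x),\phi(y))$ and $(x,y)\mapsto(\phi(x),\psi(y))$, respectively. Then $\|\tilde P-T\|\le2\epsilon$. The matrix $T$ may have many recurrent classes. Its Cesàro limit $\Pi=\lim_M M^{-1}\sum_{j<M}T^j$ nevertheless exists, and $I-T+\Pi$ is invertible (Puterman (1994, Appendix A)). Put

$$\bar K=\Pi K,\qquad \bar\Delta=\Pi\Delta .$$

Thus $\bar\Delta(x,y)$ is the long-run variance per step of the difference between two runs with the same seed and the same parameter $\theta$, started at $x$ and $y$.

The kernel $K$ is positive semidefinite. So is $TK(x,y)=E[K(\phi(x),\phi(y))]$, and by iteration and averaging so is $\bar K$. Moreover,

$$T\bar K=\bar K,\qquad \bar K(x,x)=a,\qquad \bar\Delta=2(a-\bar K),\qquad 0\le\bar\Delta\le4a. \tag{2}$$

## 3. The variance of FD estimates.

### 3.1. A spectral formula.

Define

$$w_n(x)=E[\bar\Delta(\tilde X_n)\mid X_0=Y_0=x],\qquad u_n=\sum_x\pi_\delta(x)w_n(x).$$

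**LEMMA 3.1.** *For all $n\ge0$, $x\in\mathcal S$, and $N\ge1$,*

$$w_n(x)=u_n+O(\epsilon),\qquad V_N(\delta)=\frac1N\sum_{n=0}^{N-1}u_n+O(\epsilon).$$

*Proof.* We proceed in three steps.

*Step 1. Reduction to $\Delta$.* Decompose the centered sum in $h^{FD}$ into its martingale increments, as in Dai (1997, Lemma 3.1). This gives

$$NV_N(\delta)=\sum_{n=0}^{N-1}E[W_{N-1-n}(\tilde X_n)], \tag{3}$$

where $W_j(x,y)=Var[g_\delta^{(j)}(\psi(y))-g_0^{(j)}(\phi(x))]$. Replacing $\psi$ by $\phi$ and $g^{(j)}_\delta$ by $g_0^{(j)}$ changes $W_j$ by $O(\epsilon)$. The resulting function vanishes on $\mathcal D$, as does $\Delta$. Hence, by (1),

$$|W_j(x,y)-\Delta(x,y)|\le C\epsilon+C\beta^j\,1\{x\ne y\}. \tag{4}$$

The runs cannot separate before the maps differ, so

$$\operatorname{Prob}\{X_n\ne Y_n\}\le n\epsilon. \tag{5}$$

It follows that $NV_N(\delta)=\sum_{n<N}E[\Delta(\tilde X_n)]+O(N\epsilon)$.

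*Step 2. Reduction to $\bar\Delta$.* Let $H=(I-T+\Pi)^{-1}(\Delta-\bar\Delta)$, so that $H-TH=\Delta-\bar\Delta$. The set $\mathcal D$ is closed and irreducible under $T$, and $H=TH$ there. Thus $H$ is constant on $\mathcal D$. By (5),

$$\sum_{n<N}E[(\Delta-\bar\Delta)(\tilde X_n)]=H(\tilde X_0)-E[H(\tilde X_N)]+\sum_{n<N}E[(\tilde P-T)H(\tilde X_n)]=O(N\epsilon).$$

Therefore $V_N(\delta)=N^{-1}\sum_{n<N}w_n(x_0)+O(\epsilon)$.

*Step 3. Change of the initial state.* We have $w_0=0$. Conditioning on the first transition gives $\|w_n-P_\delta w_{n-1}\|\le C\epsilon$. Iteration yields $\operatorname{osc}w_n\le C\epsilon\sum_j\beta^j$, which proves both assertions. □

The next lemma is the key step. It continues a perturbed path by nominal dynamics from each of its points, a device familiar from perturbation analysis (Ho and Cao (1991)). We use it to produce a Gram matrix.

**LEMMA 3.2.** *There is a nonnegative measure $\mu_\delta$ on $[0,\pi]$, of total mass $a$, such that*

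$$u_n=2\int(1-\cos n\omega)\,\mu_\delta(d\omega),\qquad n\ge0 .$$

*Proof.* Put $\rho_n=a-u_n/2$. By (2), this is the mean of $\bar K(\tilde X_n)$ when $X_0=Y_0$ has distribution $\pi_\delta$. Let $Y_0$ have this distribution, so that $\{Y_n\}$ is stationary. For $0\le m\le n$ define

$$Z_n^m=\phi_n\circ\cdots\circ\phi_{m+1}(Y_m),\qquad Z_m^m=Y_m .$$

This run uses the parameter $\theta+\delta$ up to time $m$ and the parameter $\theta$ afterward.

Fix $M$, and let $m\le n\le M$. After time $n$, the runs $Z^m$ and $Z^n$ are moved by the same maps. Since $T\bar K=\bar K$,

$$E[\bar K(Z_M^m,Z_M^n)]=E[\bar K(Z_n^m,Y_n)]=\rho_{n-m}.$$

The last equality holds because $(Z^m_{m+i},Y_{m+i})_{i\ge0}$ is the coupled chain started at $(Y_m,Y_m)$, and $Y_m$ has distribution $\pi_\delta$. Consequently, for real $c_0,\dots,c_M$,

$$\sum_{m,n}c_mc_n\rho_{|n-m|}=E\Big[\sum_{m,n}c_mc_n\bar K(Z_M^m,Z_M^n)\Big]\ge0 .$$

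By Herglotz's theorem (Shiryayev (1984, Chap. VI)), a real, even, positive definite sequence has the form $\int\cos n\omega\,\mu_\delta(d\omega)$. The total mass is $\rho_0=a$. □

Write $\operatorname{sinc}s=(\sin s)/s$, with $\operatorname{sinc}0=1$, and let

$$\kappa=1-\min_{s>0}\operatorname{sinc}s=1.2172\ldots .$$

The minimum is attained at $s_*=4.4934\ldots$.

**THEOREM 3.1.** *Under Assumption* A, *for all sufficiently small $\delta>0$ and all $N\ge1$,*

$$\Big|V_N(\delta)-2\int(1-\operatorname{sinc}N\omega)\,\mu_\delta(d\omega)\Big|\le C\epsilon(\delta). \tag{6}$$

*In particular,*

$$\limsup_{N\to\infty}V_N(\delta)\le2a+C\epsilon(\delta),\qquad \sup_{N\ge1}V_N(\delta)\le2\kappa a+C\epsilon(\delta). \tag{7}$$

*Proof.* Apply the trapezoidal rule to $1-\cos\omega s$ on $[0,N]$, and integrate against $2\mu_\delta$. By Lemma 3.2,

$$\Big|\frac1N\sum_{n=0}^{N-1}u_n-2\int(1-\operatorname{sinc}N\omega)\,\mu_\delta(d\omega)\Big|\le\frac{u_N}{2N}+\frac16\int\omega^2\mu_\delta(d\omega). \tag{8}$$

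By (5), $u_n\le4an\epsilon$. Since $1-\cos\omega\ge2\omega^2/\pi^2$ on $[0,\pi]$, we also have $\int\omega^2\mu_\delta(d\omega)\le Cu_1\le C\epsilon$. Thus (6) follows from (8) and Lemma 3.1.

As $N\to\infty$, the integral in (6) tends to $a-\mu_\delta\{0\}\le a$. For every $N$, it is at most $\kappa a$. □

*Remark* 3.1. In Example 3.1(ii) of Dai (1997), the two runs switch between agreement and disagreement with probability $\delta$ at each step. Hence $\rho_n=a(1-2\delta)^n$, and $\mu_\delta$ has no atom at zero. Theorem 3.1 shows that no program has an asymptotically larger long-run variance, relative to $2a$, than this one.

### 3.2. Horizons at which CRN does no harm.

In practice $\delta$ is a function of $N$, so we need to know how soon the long-run bound takes effect. Let $\gamma=\gamma(\delta)$ be the smallest nonzero number among

$$\operatorname{Prob}\{\phi(x)=y,\ \psi(x)=z\},\qquad x,y,z\in\mathcal S .$$

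A singularly perturbed chain can in general need a time of order $\gamma^{-2}$ or more to equilibrate. We show that time of order $1/\gamma$ suffices here.

We use images of minimal size, as in the theory of road colorings and grand couplings (Friedman (1990); Grimmett and Holmes (2025)). A *word* is a composition of maps $m$ with $\operatorname{Prob}\{\phi=m\}>0$. There are at most $d^d$ maps, so each word can be written with at most $d^d$ factors. Call a step *clean* if $\phi_n=\psi_n$. For small $\delta$, any given word can be applied by a bounded number of clean steps with probability at least $c$.

Let $r$ be the smallest size of the image of a word, and let $\mathcal I$ be the family of images of that size. By minimality, every word maps each member of $\mathcal I$ bijectively onto a member of $\mathcal I$. By irreducibility, some $F^*\in\mathcal I$ contains $x_0$. A word with image $F^*$ permutes $F^*$. Taking a power, we obtain a word $\sigma$ with image $F^*$ that is the identity on $F^*$.

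Put $F_0=F^*$ and $F_n=\phi_n(F_{n-1})$. Then $(F_n,X_n,Y_n)$ is a Markov chain with $X_n\in F_n$. Let $\mathcal C$ be the set of triples accessible from $s_0=(F^*,x_0,x_0)$.

**LEMMA 3.3.** *The set $\mathcal C$ is a recurrent class. From each of its states, the expected time to reach $s_0$ is at most $C/\gamma$.*

*Proof.* Let $\mathcal C^*=\{(F,x,y)\in\mathcal C:F=F^*,\ y\in F^*\}$.

*Step 1. Stationary probabilities.* Let $y^*\in F^*$. From any state, the chain $(F_n,Y_n)$ can reach $(F^*,y^*)$ by a bounded number of clean steps: move $Y_n$ to $y^*$, and then apply $\sigma$. This chain therefore has a unique stationary distribution $\nu$, and $\nu(F^*,y^*)\ge c$.

Each $\phi_n$ maps $F_{n-1}$ bijectively onto $F_n$. Hence the distribution that gives mass $\nu(F,y)/r$ to each triple $(F,x,y)$ with $x\in F$ is stationary. It charges $s_0$, so $\mathcal C$ is a recurrent class. The stationary distribution $\lambda$ of $\mathcal C$ is obtained by conditioning on $\mathcal C$. Thus $\lambda(s)\ge c$ for $s\in\mathcal C^*$.

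Say that two states of $\mathcal C^*$ are *linked* if there is a path of probability at least $c\gamma$ from one to the other, where $c$ is a sufficiently small constant. For distinct states of an irreducible finite chain, with hitting times $\tau$ and return times $\tau^+$,

$$E_s[\tau_{s'}]+E_{s'}[\tau_s]=\frac1{\lambda(s)\operatorname{Prob}_s\{\tau_{s'}<\tau_s^+\}}$$

(Aldous and Fill (2002, Corollary 2.8)). Erasing loops from a path only increases its probability. So for linked states, both expected hitting times are at most $C/\gamma$.

*Step 2. Connectivity.* Let $(F^*,x,y)\in\mathcal C^*$. Choose values $(m_1,m_1'),\dots,(m_n,m_n')$ of $(\phi,\psi)$, each of positive probability, that lead from $s_0$ to this triple. Define

$$z_j=\sigma m_n\cdots m_{j+1}m_j'\cdots m_1'(x_0)\in F^*,\qquad 0\le j\le n .$$

Then $z_0=x$ and $z_n=y$. Clean steps link $s_0$ to $(F^*,x,z_0)$. We construct a link from $(F^*,x,z_{j-1})$ to $(F^*,x,z_j)$.

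Let $b=m'_{j-1}\cdots m'_1(x_0)$, and let $\sigma'=\sigma m_n\cdots m_{j+1}$, which is a word with image $F^*$. The event $\{\phi(b)=m_j(b),\ \psi(b)=m_j'(b)\}$ has probability at least $\gamma$. On this event, some value $(m,m')$ of $(\phi,\psi)$ has probability at least $\gamma d^{-2d}$.

Choose a word $v$ with $v(z_{j-1})=b$. The word $p=\sigma'mv$ permutes $F^*$ and fixes $z_{j-1}$. Choose $\ell\ge1$ such that $p^\ell$ is the identity on $F^*$. Now apply $vp^{\ell-1}$ by clean steps, then the single step $(m,m')$, and then $\sigma'$ by clean steps. The set $F^*$ returns to itself, $x$ goes to $p^\ell(x)=x$, and $z_{j-1}$ goes to $\sigma'm'(b)=z_j$. This path has probability at least $c\gamma$, as required.

*Step 3. Conclusion.* The links connect $\mathcal C^*$, which has at most $d^2$ states. Hence $s_0$ is reached from $\mathcal C^*$ in expected time at most $C/\gamma$. From any state of $\mathcal C$, a clean application of $\sigma$ leads into $\mathcal C^*$, and this occurs within bounded expected time. □

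**THEOREM 3.2.** *Under Assumption* A, *for all sufficiently small $\delta>0$ and all $N\ge1$,*

$$\big|V_N(\delta)-2(a-\mu_\delta\{0\})\big|\le C\Big(\epsilon(\delta)+\frac1{N\gamma(\delta)}\Big).$$

*Proof.* Regard $\bar\Delta$ as a function on $\mathcal C$, with stationary mean $\lambda(\bar\Delta)$. The function

$$G(s)=E_s\Big[\sum_{n<\tau_{s_0}}\big(\bar\Delta(\tilde X_n)-\lambda(\bar\Delta)\big)\Big]$$

solves the Poisson equation for $\bar\Delta$ on $\mathcal C$, and $\|G\|\le C/\gamma$ by Lemma 3.3. Thus $\sum_{n<N}w_n(x_0)=N\lambda(\bar\Delta)+O(1/\gamma)$. By Lemma 3.1,

$$V_N(\delta)=\lambda(\bar\Delta)+O\big(\epsilon+1/(N\gamma)\big).$$

Letting $N\to\infty$ here and in (6) gives $\lambda(\bar\Delta)=2(a-\mu_\delta\{0\})+O(\epsilon)$. □

The standard program is *inversion*, which is Scheme I of Dai (1997). The possible successors of each state are listed in a fixed order, and their probabilities are positive for all $t$. The partial sums of these probabilities, called *breakpoints*, divide $[0,1)$ into intervals. A uniform $\xi$ selects the successor whose interval contains it.

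Suppose that the breakpoints are continuously differentiable in $t$. Call $\theta$ *regular* if each breakpoint either is constant near $\theta$ or has nonzero derivative at $\theta$. The regular values form an open dense set.

**COROLLARY 3.1.** *Under Assumption* A, *for inversion at a regular $\theta$, we have $\limsup V_N(\delta)\le2a$ whenever $\delta\to0$ and $N\delta\to\infty$.*

*Proof.* For small $\delta$, a nonzero probability in the definition of $\gamma$ is either bounded below, if $y=z$, or equal to the displacement of a breakpoint. Hence $\gamma\ge c\delta$, and Theorem 3.2 applies. □

When $a>0$, the estimator based on independent runs converges in mean square only if $N\delta^2\to\infty$. Its bias is the same as with CRN. In the setting of Corollary 3.1, CRN is therefore asymptotically at least as accurate for every increment with which independent sampling works.

## 4. Rates of convergence.

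Write $x\equiv y$ if $\bar\Delta(x,y)=0$. By (2), $\bar\Delta$ is the squared distance associated with the positive semidefinite kernel $\bar K$. Hence $\equiv$ is an equivalence relation, and $\bar\Delta(x,y)$ depends only on the classes of $x$ and $y$. Since $T\bar\Delta=\bar\Delta$, the relation $x\equiv y$ implies $\phi(x)\equiv\phi(y)$ almost surely. The classes can be computed by linear algebra on $d^2$ states. Define

$$\eta_x=\operatorname{Prob}\{\psi(x)\not\equiv\phi(x)\},\qquad \eta=\eta(\delta)=\sum_x\eta_x .$$

Thus $\eta$ measures those one-step errors that have a permanent effect on the variance.

**THEOREM 4.1.** *Under Assumption* A, *there is an $N_0$ such that, for all sufficiently small $\delta>0$ and all $N\ge N_0$,*

$$c\min\{1,N\eta\}\le V_N(\delta)\le C\big(\min\{1,N\eta\}+\epsilon\big).$$

*Proof.* Abbreviate $w_n(x_0)$ to $w_n$. Since $T\bar\Delta=\bar\Delta$,

$$w_{n+1}-w_n=E\big[\bar\Delta(X_{n+1},\psi_{n+1}(Y_n))-\bar\Delta(X_{n+1},\phi_{n+1}(Y_n))\big]. \tag{9}$$

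The integrand vanishes unless $\psi_{n+1}(Y_n)\not\equiv\phi_{n+1}(Y_n)$. Hence $w_n\le4a\min\{1,n\eta\}$, and Lemma 3.1 gives the upper bound.

For the lower bound, we may assume that $\eta>0$. Let $\Delta_*$ be the smallest positive value of $\bar\Delta$. On the event $\psi_{n+1}(Y_n)\not\equiv\phi_{n+1}(Y_n)$, the integrand in (9) is at least $\Delta_*$ if $X_n\equiv Y_n$, and at least $-4a$ otherwise. There is an $n_0$ such that $\operatorname{Prob}\{Y_n=y\}\ge c$ for all $y$ and all $n\ge n_0$. Also $\operatorname{Prob}\{X_n\not\equiv Y_n\}\le w_n/\Delta_*$. Therefore, for $n\ge n_0$,

$$w_{n+1}-w_n\ge\Delta_*E[\eta_{Y_n}]-(\Delta_*+4a)\,\eta\operatorname{Prob}\{X_n\not\equiv Y_n\}\ge c_1\eta-C_1\eta\,w_n .$$

Since $\eta\le d\epsilon$, we have $C_1\eta\le1$ for small $\delta$. Induction gives

$$w_{n_0+j}\ge\frac{c_1}{C_1}\big(1-(1-C_1\eta)^j\big)\ge c\min\{1,j\eta\}. \tag{10}$$

It remains to pass from $w_n$ to $V_N$ without an additive error. By (4) and the nonnegativity of $W_j$, there is a $j_0$ such that $W_j\ge\Delta/2$ for $j\ge j_0$ and small $\delta$. If $\bar\Delta(x,y)>0$, then fewer than $d^2$ clean steps lead from $(x,y)$ to a pair at which $\Delta>0$. Hence $\bar\Delta\le C\sum_{i<d^2}\tilde P^i\Delta$. By (3),

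$$NV_N(\delta)\ge\frac12\sum_{n=0}^{N-j_0-1}E[\Delta(\tilde X_n)]\ge c\sum_{n=0}^{N-j_0-d^2}w_n .$$

The lower bound now follows from (10). □

**THEOREM 4.2.** *Suppose that Assumption* A *holds, $\epsilon(\delta)=O(\delta)$, and $J$ is twice differentiable at $\theta$.*

(i) *We have* $\mathrm{RMSE}[h^{FD}(N,\delta)]=O(N^{-1/3})$, *uniformly over $N^{-1/3}\le\delta\le2N^{-1/3}$, if and only if $\eta(\delta)=O(\delta^4)$.*

(ii) *If $J''(\theta)\ne0$ and $\eta(\delta)\ge c\delta^2$ for small $\delta$, then for sufficiently small $\delta_0$ the infimum of the RMSE over $0<\delta\le\delta_0$ has exact order $N^{-1/4}$.*

*Proof.* We have $\sum_{n=1}^NE[f_\delta(Y_n)-J_\delta]=g_\delta^{(N)}(x_0)-g_\delta^{(0)}(x_0)$. By (1),

$$(\mathrm{RMSE}[h^{FD}(N,\delta)])^2=\frac{V_N(\delta)}{N\delta^2}+\Big(\frac12J''(\theta)\delta+o(\delta)+O(1/N)\Big)^2 .$$

In the range of (i), the second term is $O(N^{-2/3})$. The first has this order if and only if $V_N(\delta)=O(\delta)$. By Theorem 4.1, this is equivalent to $N\eta=O(\delta)$, that is, to $\eta=O(\delta^4)$. Every small $\delta$ lies in the stated range for some large $N$, which proves (i).

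For (ii), the second term is at least $cN^{-1/2}$ when $\delta\ge N^{-1/4}$ and $N$ is large. When $\delta\le N^{-1/4}$, Theorem 4.1 bounds the first term below by $c\min\{1/(N\delta^2),1\}\ge cN^{-1/2}$. The choice $\delta=N^{-1/4}$ attains this order. □

**COROLLARY 4.1.** *Consider inversion at a regular $\theta$, under the hypotheses of Theorem* 4.2 *and with $J''(\theta)\ne0$. If some breakpoint with nonzero derivative separates two inequivalent successors, the best rate is exactly $N^{-1/4}$. Otherwise $\delta=N^{-1/3}$ gives a rate of at least $N^{-1/3}$.*

*Proof.* In the first case $\eta\ge c\delta$. In the second case $\eta=0$ for small $\delta$. □

*Remark* 4.1. Under the condition of Dai (1997, Theorem 3.2), any two states produced by a one-step error coalesce almost surely under $T$. Then $\eta=0$, so Theorem 4.2(i) recovers that result for the programs considered here.

## 5. Sharpness and scope.

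*Example* 5.1. *The constant $\kappa$ is sharp.* Let $\mathcal S=\mathbb Z/d\mathbb Z$ and $\theta=0$. Use inversion, listing the successors of $x$ as $x,x+1,\dots,x+d-1$, with breakpoints $i/d-t$ for $1\le i<d$. For $2L<d$, take

$$f(x)=\sum_{j=1}^Lc_j\cos(2\pi jx/d).$$

Then $\phi$ is a uniformly distributed translation, and $g=f$. Since $T$ preserves $y-x$,

$$\bar K(x,y)=K(x,y)=\frac12\sum_jc_j^2\cos\big(2\pi j(y-x)/d\big),\qquad 2a=\sum_jc_j^2 .$$

At each step, $Y_n-X_n$ increases by one with probability $q=(d-1)\delta$ and is otherwise unchanged. With $\zeta=e^{2\pi i/d}$, this gives

$$u_n=\sum_jc_j^2\Big(1-\operatorname{Re}\big(1+q(\zeta^j-1)\big)^n\Big).$$

Fix $s>0$, and let $\delta\to0$ with $Nq\to sd/(2\pi)$. By Lemma 3.1,

$$V_N(\delta)\to\sum_jc_j^2\Big(1-\operatorname{Re}\frac{e^{z_j}-1}{z_j}\Big),\qquad z_j=\frac{sd}{2\pi}(\zeta^j-1).$$

As $d\to\infty$, we have $z_j\to ijs$, and the limit tends to $\sum_jc_j^2(1-\operatorname{sinc}js)$. For $L=1$ and $s=s_*$, this equals $2\kappa a$. Hence no constant smaller than $\kappa$ is valid in (7), even for inversion.

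The $c_j$ are arbitrary, so after rescaling time, every positive mixture of the curves $1-\operatorname{sinc}(s\omega)$, $\omega>0$, can be approximated in this way. Replacing $t$ by $t^4$ in the breakpoints moves the unfavorable horizons to $N$ of order $\delta^{-4}$. Thus regularity cannot be dropped from Corollary 3.1.

*Example* 5.2. *Symmetric differences.* Let $\mathcal S=\{1,2\}$, $f(1)=1$, $f(2)=-1$, and $\theta=0$. At parameter $t$, state 1 stays put if $\xi<1/2+t$, and state 2 stays put if $\xi<1/2-t$. Otherwise the state changes. This is inversion at a regular point. Both rows of the transition matrix equal $(1/2+t,\,1/2-t)$, so successive states are independent.

Run the program at $\delta$ and at $-\delta$ with the same seed. If $\xi<1/2-\delta$, both runs stay put. If $\xi\ge1/2+\delta$, both change state. For the remaining values of $\xi$, the first run goes to state 1 and the second to state 2, wherever they were. After the first such value, the runs occupy opposite states forever.

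The long-run variance per step of their difference is therefore $4(1-4\delta^2)$. For independent runs it is $2(1-4\delta^2)$. Thus CRN doubles the variance of the symmetric difference for every $0<\delta<1/2$, although it is asymptotically harmless for the forward difference. Viewing this as a forward difference based at $-\delta$ shows that the constants in Theorem 3.1 need not be locally uniform in $\theta$.

*Example* 5.3. *A continuous state space.* On $\mathbb R/\mathbb Z$, let $\Phi(x,t,\xi)=3x+t+\xi$ with $\xi$ uniform, and let $f(x)=\cos2\pi x$. The program is smooth, successive states are independent and uniform, and $2a=1$.

We have $Y_n-X_n=(3^n-1)\delta/2$ modulo 1. If $\delta=3^{-m}$, this equals $(1-\delta)/2$ for all $n\ge m$. Hence $V_N(\delta)\to1+\cos\pi\delta$ as $N\to\infty$. Along this sequence of increments, CRN asymptotically doubles the variance of the forward difference.

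For countable state spaces, on the other hand, Theorem 3.1 remains valid in the following form.

**THEOREM 5.1.** *Let $\mathcal S$ be countable. For $0\le\delta\le\delta_0$, suppose that $P_\delta$ is irreducible, aperiodic, and positive recurrent, and that $f_\delta-J_\delta=g_\delta-P_\delta g_\delta$ with*

$$\sup_\delta\sum_x\pi_\delta(x)|g_\delta(x)|^3<\infty .$$

*Suppose also that, for each $x$, as $\delta\to0$,*

$$\operatorname{Prob}\{\phi(x)\ne\psi(x)\}\to0,\qquad\pi_\delta(x)\to\pi_0(x),\qquad g_\delta(x)\to g_0(x).$$

*Define $a$ using $g=g_0$. Then* (6) *and* (7) *hold with $C\epsilon(\delta)$ replaced by a quantity that does not depend on $N$ and tends to zero with $\delta$.*

## Appendix.

We prove Theorem 5.1. Stationarity gives $P_\delta^n(x,y)\le\pi_\delta(y)/\pi_\delta(x)$, and $\pi_\delta\to\pi_0$ in total variation. For a fixed initial state and along any sequence $\delta\to0$, the distributions of $X_n$ and $Y_n$ are therefore uniformly tight. The variables $g_0(X_n)$ and $g_\delta(Y_n)$ are uniformly bounded in $L^3$. By Jensen's inequality, so are $P_0g_0(X_n)$ and $P_\delta g_\delta(Y_n)$.

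The Cesàro limit $\Pi$ exists entrywise. By tightness, each of its rows is a probability distribution with both marginals $\pi_0$. We have $T\Pi=\Pi$, and $\lambda\Pi=\lambda$ for every stationary distribution $\lambda$ of $T$. Since $2|K(x,y)|\le K(x,x)+K(y,y)$, uniform integrability gives $\Pi K=\lim_M M^{-1}\sum_{j<M}T^jK$. Thus $\bar K$ is positive semidefinite, and (2), Lemma 3.2, and (8) hold as before.

For fixed $n$, tightness gives $u_n\to0$ as $\delta\to0$. Hence $I_\delta=\int\omega^2\mu_\delta(d\omega)\to0$. Since $u_N\le\min\{4a,N^2I_\delta\}$, we have $u_N/N\le(4aI_\delta)^{1/2}$. The right-hand side of (8) therefore tends to zero uniformly in $N$. It remains to show that

$$V_N(\delta)-\frac1N\sum_{n<N}u_n\to0 \tag{11}$$

along every sequence of pairs $(N,\delta)$ with $\delta\to0$. Passing to subsequences, we may assume that $N$ is constant or that $N\to\infty$.

For each $x$, the variable $g_\delta(\psi(x))$ converges to $g_0(\phi(x))$ in probability. It is bounded in $L^3$, so it also converges in $L^2$. Consequently, $f_\delta-J_\delta\to f_0-J_0$ pointwise, and

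$$\Delta_\delta(x,y):=Var[g_\delta(\psi(y))-g_0(\phi(x))]\to\Delta(x,y).$$

If $N$ is constant, each centered summand in $V_N(\delta)$ tends to zero in probability and is bounded in $L^3$. Both terms of (11) then tend to zero.

Now let $N\to\infty$, and let $\lambda_N$ be the average of the distributions of $\tilde X_0,\dots,\tilde X_{N-1}$. Use the identity

$$\sum_{n=1}^N(f_\delta(Y_n)-J_\delta)=\sum_{n=1}^N\big(g_\delta(Y_n)-P_\delta g_\delta(Y_{n-1})\big)+P_\delta g_\delta(Y_0)-P_\delta g_\delta(Y_N)$$

and its counterpart for $X_n$. Orthogonality of martingale increments gives $V_N(\delta)=\lambda_N(\Delta_\delta)+O(N^{-1/2})$.

Along a further subsequence, $\lambda_N$ converges in total variation to some $\lambda$. We have $\|\lambda_N\tilde P-\lambda_N\|_1\le2/N$, and each row of $\tilde P$ converges to the corresponding row of $T$. Hence $\lambda T=\lambda$. The numbers $\lambda_N(\Delta_\delta^{3/2})$ are bounded, so

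$$V_N(\delta)\to\lambda(\Delta)=\lambda(\bar\Delta)=\lim\lambda_N(\bar\Delta).$$

Finally, fix $M$. The distribution of $\tilde X_M$ converges to the distribution on $\mathcal D$ with marginal $P_0^M(x_0,\cdot)$. Restarting the coupled chain at time $M$ yields

$$\limsup\Big|\lambda_N(\bar\Delta)-\frac1N\sum_{n<N}u_n\Big|\le4a\,\|P_0^M(x_0,\cdot)-\pi_0\|_1 .$$

Letting $M\to\infty$ proves (11). □
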